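# SHARP LOWER BOUNDS ON THE WEIGHTS OF A PARALLEL HYBRID ALGORITHM FOR GENERALIZED MIXED EQUILIBRIUM PROBLEMS WITH STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Yao proved the strong convergence of a parallel hybrid algorithm for a generalized mixed equilibrium problem, a monotone variational inequality and $N$ strict pseudo-contractions, assuming that the weights $\zeta_j^{(n)}$ of the mappings stay away from zero. We determine all arrays $\delta_j^{(n)}\in[0,1]$ for which this assumption can be relaxed to "$\zeta_j^{(n)}\ge c\,\delta_j^{(n)}$ for some $c>0$". For $N=2$ the exact condition is $\sum_n(\delta_j^{(n)})^2=\infty$ for $j=1,2$. For $N\ge3$ it is $\sum_nL_n^{-2}=\infty$, where $L_n$ is the least $L$ such that $L\sum_{k=n}^{n+L-1}(\delta_j^{(k)})^2\ge1$ for every $j$. Necessity is shown by linear examples in $\mathbb R^N$. When $N=2$, or when the weights have bounded variation, we also characterize the individual weight sequences for which the theorem of Peng and Yao remains valid.

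*Mathematics Subject Classification*: 47H05, 47H09, 47J25.

*Key words and phrases*: Generalized mixed equilibrium problem, Hybrid method, Parallel algorithm, Strict pseudo-contraction, Vanishing weights.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $B:C\to H$, the generalized mixed equilibrium problem asks for $u\in C$ with

$$F(u,y)+\varphi(y)+\langle Bu,y-u\rangle\ge\varphi(u),\qquad\forall y\in C.\tag{1.1}$$

We write $GMEP(F,\varphi,B)$ for its solution set. For $F=0$ and $\varphi=0$ it is a variational inequality, with solution set $VI(C,B)$. A mapping $T:C\to C$ is an $\varepsilon$-strict pseudo-contraction, where $0\le\varepsilon<1$, if

$$\|Ty-Tz\|^2\le\|y-z\|^2+\varepsilon\|(I-T)y-(I-T)z\|^2,\qquad\forall y,z\in C.$$

For such mappings $T_1,\dots,T_N$ and a monotone mapping $A$, Peng and Yao [1] approximated a point of

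$$\Gamma=\bigcap_{j=1}^NFix(T_j)\cap VI(C,A)\cap GMEP(F,\varphi,B)$$

by the following parallel hybrid algorithm:

$$\begin{cases}
x_1=x\in C,\\
F(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Bx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=P_C(u_n-\lambda_nAu_n),\qquad t_n=P_C(u_n-\lambda_nAy_n),\\
z_n=\alpha_nt_n+(1-\alpha_n)W_nt_n,\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2-(1-\alpha_n)(\alpha_n-\varepsilon)\|t_n-W_nt_n\|^2\},\\
Q_n=\{z\in H:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x.
\end{cases}\tag{1.2}$$

Here $W_n=\sum_j\zeta_j^{(n)}T_j$, and the *weights* $\zeta_j^{(n)}$ are positive with $\sum_j\zeta_j^{(n)}=1$. They proved in [1, Theorem 3.1] that $x_n\to P_\Gamma x$ under the assumptions (H1)–(H4) of Section 2 and the condition

$$\inf_n\zeta_j^{(n)}>0,\qquad j=1,\dots,N.\tag{1.3}$$

The hybrid step goes back to Haugazeau [2]. Bauschke and Combettes [3] developed it into a general device for turning weakly convergent methods into strongly convergent ones. Nakajo and Takahashi [4] applied it to a nonexpansive mapping, and Marino and Xu [5] to a strict pseudo-contraction. López Acedo and Xu [6] treated (1.2) with $F$, $\varphi$, $A$, $B$ equal to zero, again under (1.3). We call this special case, with $C=H$, the *basic algorithm*. Combettes [7] studied block-iterative relatives with different cuts, and Madariaga [8] studied versions with randomly activated operators. Pang [9] obtained rates for Haugazeau's method and examples of its slow convergence.

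Without the hybrid step, much less than (1.3) may be enough. Aharoni and Censor [10] showed that parallel projections in $\mathbb R^d$ converge as soon as $\sum_n\zeta_j^{(n)}=\infty$ for each $j$. Tseng and Bertsekas [11] introduced quasi-cyclic orders, in which all indices are used in successive intervals whose reciprocal lengths have a divergent sum. We know of no earlier necessary and sufficient condition on the weights in (1.2).

In this paper we find how far the lower bound (1.3) can be lowered. Call the weights *admissible* if $x_n\to P_\Gamma x$ for all spaces, mappings, parameters and starting points satisfying (H1)–(H4). A *floor* is an array $\delta_j^{(n)}\in[0,1]$, where $1\le j\le N$ and $n\ge1$. A floor is *sufficient* if all weights such that

$$\zeta_j^{(n)}\ge c\,\delta_j^{(n)}\quad\text{for some }c>0\text{ and all }j,n\tag{1.4}$$

are admissible. Thus [1, Theorem 3.1] says that the floor $\delta\equiv1$ is sufficient. Put

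$$S_j(n,L)=\sum_{k=n}^{n+L-1}(\delta_j^{(k)})^2,\qquad L_n=\min\{L\ge1:\ L\,S_j(n,L)\ge1\text{ for all }j\},\tag{1.5}$$

where $L$ runs over the integers, $\min\emptyset=\infty$ and $\infty^{-2}=0$.

We prove that for $N\ge3$ a floor is sufficient if and only if $\sum_nL_n^{-2}=\infty$. No regularity of the floor is assumed. The case $N=2$ is exceptional: there the exact condition is that neither row of the floor is square summable. We also characterize admissible weights when $N=2$, and for every $N$ when the weights have bounded variation. One consequence is that the hybrid step can destroy convergence. For two mappings on $\mathbb R^3$ and $\zeta_2^{(n)}=(n+1)^{-s}$ with $\frac12<s\le1$, the parallel Mann iteration always converges to a solution, while the basic algorithm may stay away from the solution set.

The number $L_n$ is a one-sided discrete analogue of the critical radius used by Shen [12] for Schrödinger operators. The quadratic Lyapunov functions in our examples are modelled on the Riccati inequalities of linear-quadratic control.

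## 2. Preliminaries

The following are the assumptions of [1, Theorem 3.1] other than (1.3), for $N\ge2$.

**(H1)** $F(y,y)=0$ and $F(y,z)+F(z,y)\le0$ on $C$. The bifunction $F$ is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. The function $\varphi$ is proper, convex and lower semicontinuous. Either $C$ is bounded, or for all $v\in H$ and $r>0$ there is $y\in C$ such that $F(z,y)+\varphi(y)+\frac1r\langle y-z,z-v\rangle<\varphi(z)$ for all $z\in C$ outside some bounded set.

**(H2)** $A:C\to H$ is monotone and $\ell$-Lipschitz. The mapping $B$ is $\beta$-inverse strongly monotone, that is, $\langle By-Bz,y-z\rangle\ge\beta\|By-Bz\|^2$ with $\beta>0$.

**(H3)** $T_1,\dots,T_N:C\to C$ are $\varepsilon$-strict pseudo-contractions and $\Gamma\ne\emptyset$.

**(H4)** The sequences $\{\lambda_n\}$, $\{\alpha_n\}$, $\{r_n\}$ lie in compact subintervals of $(0,1/\ell)$, $(\varepsilon,1)$, $(0,2\beta)$, respectively.

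The last interval is printed as $(0,2\alpha)$ in [1], but the proof there uses $(0,2\beta)$.

**Lemma 2.1.** (See [5].) *A mapping $T:C\to C$ is an $\varepsilon$-strict pseudo-contraction if and only if*

$$\langle(I-T)y-(I-T)z,y-z\rangle\ge\tfrac{1-\varepsilon}2\|(I-T)y-(I-T)z\|^2,\qquad\forall y,z\in C.$$

*In this case $I-T$ is $\frac2{1-\varepsilon}$-Lipschitz. Moreover, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $Tv=v$.*

**Lemma 2.2.** *Let $\Gamma$ be a nonempty closed convex set. Let $x_1=x$ and $x_{n+1}=P_{C_n\cap Q_n}x$, with $Q_n$ as in (1.2) and with closed convex sets $C_n\supset\Gamma$. Put*

$$\Delta_n=x_{n+1}-x_n,\qquad E_n=\|x-P_\Gamma x\|^2-\|x-x_n\|^2.$$

*Then $\Gamma\subset Q_n$ and*

$$\|x_n-P_\Gamma x\|^2\le E_n,\qquad\|\Delta_n\|^2\le E_n-E_{n+1}.\tag{2.1}$$

*If $E_n\to0$, then $x_n\to P_\Gamma x$. Otherwise $\inf_n\operatorname{dist}(x_n,\Gamma)>0$.*

*Proof.* The argument is standard. Since $Q_1=H$ and $C_n\cap Q_n\subset Q_{n+1}$, induction gives $\Gamma\subset Q_n$. Every $z\in Q_n$ satisfies $\|z-x_n\|^2\le\|z-x\|^2-\|x_n-x\|^2$, which gives (2.1). The last assertion follows from $\operatorname{dist}(x_n,\Gamma)\ge\|x-P_\Gamma x\|-\|x-x_n\|$. ∎

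The next facts are established in the proof of [1, Theorem 3.1]. That proof uses (1.3) only to show that weak cluster points are common fixed points.

**Lemma 2.3.** [1] *Assume (H1)–(H4). For arbitrary weights, algorithm (1.2) is well defined, $C_n$ is closed and convex, $\Gamma\subset C_n$, and*

$$\|t_n-u\|\le\|x_n-u\|\quad(u\in\Gamma),\qquad\|x_n-z_n\|\le2\|\Delta_n\|,\qquad\|x_n-t_n\|\to0.$$

*Every weak cluster point of $\{x_n\}$ lies in $VI(C,A)\cap GMEP(F,\varphi,B)$.*

We use Haugazeau's formula [2, 3] in the following form.

**Lemma 2.4.** *In Lemma 2.2, suppose that $q=x-x_n\ne0$ and $C_n=\{z:\langle g,x_n-z\rangle\ge c\}$ with $g\ne0$ and $c>0$. Put $a=\langle g,q\rangle/\|q\|^2$ and $g^\perp=g-aq$. Then $\langle g,\Delta_n\rangle=-c$ and $x-x_{n+1}=\mu q+\nu g$, where $\mu$ and $\nu$ are as follows.*

*(i) If $g^\perp\ne0$ and $ac\le\|g^\perp\|^2$, then $\nu=c/\|g^\perp\|^2$ and $\mu=1-\nu a$. In this case $\Delta_n=-\nu g^\perp$ and $E_n-E_{n+1}=\|\Delta_n\|^2$.*

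*(ii) Otherwise $a>0$, $\mu=0$ and $\nu=(c+\langle g,q\rangle)/\|g\|^2\ge1/a$.*

*Proof.* In case (i), the point $x_n-\nu g^\perp$ lies on the boundaries of $C_n$ and $Q_n$. Its difference from $x$ is a nonnegative combination of their outer normals $g$ and $q$, so it is the projection.

In case (ii) we have $a>0$, because $g^\perp=0$ and $a<0$ would make $C_n\cap Q_n$ empty. Now $P_{C_n}x=x-\nu g$. This point lies in $Q_n$ exactly when $\nu a\ge1$, which is equivalent to $ac\ge\|g^\perp\|^2$. ∎

We close this section with two lemmas on sequences.

**Lemma 2.5.** *Let $a_k\ge0$ be summable and let $c>0$. Suppose that for each $n$ in a set $Z\subset\mathbb N$ an integer $L_n\ge1$ satisfies $L_n\sum_{k=n}^{n+L_n-1}a_k\ge c$. Then $\sum_{n\in Z}L_n^{-2}<\infty$.*

*Proof.* Put $a_0=0$. Call a dyadic interval of integers $I=[m2^i,(m+1)2^i)$ *heavy* if $|I|\sum_{k\in I}a_k\ge c/2$.

For $n\in Z$ choose $i$ with $L_n\le2^i<2L_n$. The window $[n,n+L_n)$ is covered by the dyadic interval of length $2^i$ containing $n$ and the next one, so one of these two is heavy. A given heavy $I$ arises in this way from at most $2|I|$ values of $n$, each with $L_n^{-2}\le4|I|^{-2}$.

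Every heavy interval contains a minimal heavy interval, and the minimal ones are disjoint. The reciprocal lengths of all dyadic intervals containing $I$ add up to $2/|I|$. Hence

$$\sum_{n\in Z}L_n^{-2}\le8\sum_{I\text{ heavy}}\frac1{|I|}\le16\sum_{I\text{ minimal heavy}}\frac1{|I|}\le\frac{32}c\sum_ka_k.\qquad∎$$

**Lemma 2.6.** *Let $N\ge3$ and $K\ge4$. Let $\delta$ be a floor such that all $L_n$ are finite and $\sum_nL_n^{-2}<\infty$. Then there are $b_j^{(n)}\in[0,1]$ such that $\max_jb_j^{(n)}=1$ for all $n$, $\sum_n(\min_jb_j^{(n)})^2<\infty$, and*

$$2K\big(b_j^{(n+1)}-b_j^{(n)}\big)+(\delta_j^{(n)})^2\le4(b_j^{(n+1)})^2\quad\text{for all }j,n.\tag{2.2}$$

*Proof.* We first divide $\mathbb N$ into blocks. Put

$$n_1=1,\qquad m_k=L_{n_k},\qquad n_{k+1}=n_k+\lceil m_k/2\rceil,\qquad I_k=[n_k,n_{k+1}).$$

By (1.5), $L_n\le L_{n'}+n'-n$ whenever $n\le n'$. Therefore $m_{k+1}\ge\max\{1,\lfloor m_k/2\rfloor\}\ge m_k/3$, and $L_n\le m_{k+1}+m_k\le4m_{k+1}$ on $I_k$. It follows that

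$$\sum_k\frac{m_k}{m_{k+1}^2}\le32\sum_nL_n^{-2}<\infty.$$

Summing the inequalities $2/m_{k+1}\le m_k/m_{k+1}^2+1/m_k$ over finite ranges of $k$, we obtain

$$\sum_k1/m_k<\infty.\tag{2.3}$$

By the minimality of $m_k$, there is $j_k$ with $(m_k-1)S_{j_k}(n_k,m_k-1)<1$. Put $j_0=j_1$. Since $N\ge3$, we can choose $i_k\notin\{j_{k-1},j_k\}$. Define a floor $\tilde\delta\ge\delta$ by raising $\delta_{i_k}^{(n)}$ to $1$ for $n\in I_k$, and let $\tilde S_j$ denote its sums (1.5). Set

$$b_j^{(n)}=\min_{L\in\{0,1,\dots,\infty\}}\Big(\tilde S_j(n,L)+\frac K{L+K}\Big).\tag{2.4}$$

The value at $L=\infty$ is understood as the limit, so the minimum is attained. The choice $L=0$ gives $b_j^{(n)}\le1$, and equality holds if $\tilde\delta_j^{(n)}=1$. Thus $\max_jb_j^{(n)}=1$.

Let $n\in I_k$ and $L=\lfloor m_k/6\rfloor$. The window $[n,n+L)$ lies in $I_k\cup I_{k+1}$, where the row $j_k$ has not been changed. It also lies in $[n_k,n_k+m_k-1)$. Hence $\tilde S_{j_k}(n,L)\le2/m_k$ and $b_{j_k}^{(n)}\le(2+6K)/m_k$. Since $|I_k|\le m_k$, (2.3) gives $\sum_n(\min_jb_j^{(n)})^2<\infty$.

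It remains to prove (2.2). Write $b=b_j^{(n)}$, $b'=b_j^{(n+1)}$ and $\tilde\delta=\tilde\delta_j^{(n)}$. We claim that

$$K(b'-b)+\tilde\delta^2\le2b^2.\tag{2.5}$$

Let $L$ attain the minimum defining $b$. If $L=0$, then $b=1\ge b'$ and (2.5) is clear. If $L=\infty$, then $b'\le b-\tilde\delta^2$. Otherwise, using $L-1$ in the definition of $b'$ gives

$$b'\le b-\tilde\delta^2+\frac K{(L+K)(L+K-1)}\le b-\tilde\delta^2+\frac2Kb^2.$$

This proves (2.5). If $b'\ge b$, we get (2.2) by doubling (2.5). If $b'<b$, we get it from (2.5) and $2b^2\le2b'^2+K(b-b')$. ∎

## 3. Strong Convergence Theorems

We begin with the conditions that can replace (1.3).

**Theorem 3.1.** *Assume (H1)–(H4). Suppose that the weights satisfy (1.4) for a floor with $\sum_nL_n^{-2}=\infty$. Then the sequence $\{x_n\}$ generated by (1.2) converges strongly to $P_\Gamma x$.*

*Proof.* Write $R_j(y)=\|y-T_jy\|$ and $D_n=\sum_j\zeta_j^{(n)}R_j(t_n)^2$, and fix $u\in\Gamma$. By Lemma 2.1 and convexity,

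$$2\langle t_n-W_nt_n,t_n-u\rangle\ge(1-\varepsilon)D_n,\qquad\|t_n-W_nt_n\|^2\le D_n.$$

Expanding $z_n-u=(t_n-u)-(1-\alpha_n)(t_n-W_nt_n)$ and using Lemma 2.3, we get

$$\|z_n-u\|^2\le\|x_n-u\|^2-(1-\alpha_n)(\alpha_n-\varepsilon)D_n.\tag{3.1}$$

We also have $\|x_n-u\|^2-\|z_n-u\|^2\le4\|x_n-u\|\|\Delta_n\|$. Since $\{x_n\}$ is bounded, it follows that $D_n\le M_0\|\Delta_n\|$ for a constant $M_0$.

Suppose that $x_n\not\to P_\Gamma x$. Then $\liminf_n\max_jR_j(x_n)>0$. Indeed, otherwise Lemmas 2.1 and 2.3 would give a weak cluster point $w\in\Gamma$. We would then have $\lim_n\|x-x_n\|\ge\|x-w\|\ge\|x-P_\Gamma x\|$, and so $E_n\to0$.

Since $R_j(x_n)-R_j(t_n)\to0$, there are $\eta,M>0$ and $n_0$ such that, for $n\ge n_0$,

$$\max_jR_j(x_n)\ge\eta,\qquad\text{and}\qquad\zeta_j^{(n)}\le M\|\Delta_n\|\ \text{ whenever }R_j(x_n)\ge\eta/2.\tag{3.2}$$

Let $n\ge n_0$ with $L_n<\infty$. Put $I=[n,n+L_n)$ and choose $j$ with $R_j(x_n)\ge\eta$. If $R_j(x_k)\ge\eta/2$ for all $k\in I$, then (1.4) and (3.2) give

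$$1\le L_nS_j(n,L_n)\le\frac{M^2}{c^2}L_n\sum_{k\in I}\|\Delta_k\|^2.$$

If not, the Lipschitz continuity of $R_j$ gives

$$\frac\eta2\le\frac2{1-\varepsilon}\sum_{k\in I}\|\Delta_k\|\le\frac2{1-\varepsilon}\Big(L_n\sum_{k\in I}\|\Delta_k\|^2\Big)^{1/2}.$$

In both cases $L_n\sum_{k\in I}\|\Delta_k\|^2$ is bounded below by a positive constant independent of $n$. By (2.1), $\sum_k\|\Delta_k\|^2<\infty$. Lemma 2.5 now yields $\sum_nL_n^{-2}<\infty$, a contradiction. ∎

**Theorem 3.2.** *Assume (H1)–(H4) and one of the following conditions:*

*(i) $\sum_n(\min_j\zeta_j^{(n)})^2=\infty$;*

*(ii) $N=2$ and $\sum_n(\zeta_j^{(n)})^2=\infty$ for $j=1,2$.*

*Then the sequence $\{x_n\}$ generated by (1.2) converges strongly to $P_\Gamma x$.*

*Proof.* Suppose not. Then (3.2) holds, since its derivation used no floor. It gives $\min_j\zeta_j^{(n)}\le M\|\Delta_n\|$ for $n\ge n_0$, which excludes (i).

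Let $N=2$. At each step one weight is at least $\frac12$, and $\Delta_n\to0$. So for large $n$ one of $R_1(x_n)$, $R_2(x_n)$ is less than $\eta/2$ and the other is at least $\eta$. Since $R_j(x_{n+1})-R_j(x_n)\to0$, the index $j$ of the larger one is eventually constant. For this $j$, (3.2) gives $\sum_n(\zeta_j^{(n)})^2<\infty$, which excludes (ii). ∎

## 4. Nonconvergence Theorems

We now construct examples that match Section 3. All of them have $\varepsilon=0$ and $\Gamma=\{0\}$.

Recall that $T_j=I-2G_j$ is nonexpansive exactly when $G_j$ is firmly nonexpansive. For such mappings the basic algorithm has $t_n=x_n$. Expanding the squares shows that, whatever $\alpha_n$ is,

$$C_n=\{z:\langle g_n,x_n-z\rangle\ge\|g_n\|^2\},\qquad g_n=\sum_j\zeta_j^{(n)}G_jx_n.\tag{4.1}$$

By Lemma 2.4, a step can be much longer than $\|g_n\|$ only if $g_n$ is nearly parallel to $x-x_n$. Our first examples prevent this by adjusting one coordinate.

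Fix $d\ge2$ and $\rho\in(1,2]$. Let $e=(1,\dots,1)\in\mathbb R^d$, let $P_j$ be the projection onto the $j$-th coordinate axis, and let $\circ$ denote the coordinatewise product. For $0<\sigma\le1/(4\sqrt d)$ define

$$\Phi(v)=\begin{cases}v,&\operatorname{dist}(v,\mathbb Re)\ge\sigma\|v\|,\\(\rho v_1,v_2,\dots,v_d),&\text{otherwise}.\end{cases}$$

In the second case every $|v_j|$ is at least $\big(\frac{1-\sigma}{\sqrt d}-\sigma\big)\|v\|\ge\frac{\|v\|}{2\sqrt d}$. Also $(\rho,1,\dots,1)\notin\mathbb Re$. By continuity we can therefore fix $\sigma$ so small that, for all $v$,

$$\operatorname{dist}(\Phi(v),\mathbb Re)\ge\sigma\|\Phi(v)\|,\qquad\|\Phi(v)-v\|\le2\sqrt d\,\min_j|v_j|.\tag{4.2}$$

Finally, put $\kappa=\sigma^2/(400d)$ and $\eta=\kappa/(24d)$.

**Theorem 4.1.** *Let $\omega^{(n)}\in(0,3]^d$, $b^{(n)}\in[0,1]^d$ and $s_n\ge0$ satisfy $\sum_ns_n<\infty$, $\sum_n(\min_jb_j^{(n)})^2<\infty$ and*

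$$b_j^{(n+1)}-b_j^{(n)}+\big(\omega_j^{(n)}-b_j^{(n+1)}\big)^2\le\eta\,(b_j^{(n+1)})^2+s_n\quad\text{for all }j,n.\tag{4.3}$$

*Let $x_1=x=e$ and $x_{n+1}=P_{C_n\cap Q_n}e$, where*

$$C_n=\{z:\langle g_n,x_n-z\rangle\ge c_n\},\qquad g_n=\kappa\theta_n\Phi(\omega^{(n)}\circ x_n),$$

*with arbitrary $\theta_n\in[\frac1{6d},1]$ and $c_n\in[\frac12\|g_n\|^2,\|g_n\|^2]$. Then $\inf_n\|x_n\|>0$.*

*Proof.* The vector $g_n$ is obtained from $x_n$ by multiplying its coordinates by numbers in $(0,6\kappa]\subset(0,1)$. So $x_n\ne0$ implies $\langle g_n,x_n\rangle>c_n>0$. Then $0$ is an interior point of $C_n$, and $x_n\notin C_n$. Since $x_n=P_{Q_n}e$, the point $x_{n+1}$ lies on the boundary of $C_n$, and so $x_{n+1}\ne0$. By induction, Lemma 2.2 applies with $\Gamma=\{0\}$, and $E_n\ge\|x_n\|^2>0$ for all $n$.

Suppose that $E_n\to0$. Then $e-x_n\to e$ and $g_n\to0$. By (4.2), $\|g_n^\perp\|\ge\frac\sigma2\|g_n\|$ for large $n$, so case (i) of Lemma 2.4 holds for large $n$. Fix such an $n$, and write $\theta=\theta_n$ and $v=\Phi(\omega^{(n)}\circ x_n)$. Then

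$$E_n-E_{n+1}=\|\Delta_n\|^2,\qquad2\langle v,\Delta_n\rangle\le-\kappa\theta\|v\|^2,\qquad\|\Delta_n\|\le\frac{2\kappa\theta}\sigma\|v\|.\tag{4.4}$$

Put

$$h=b^{(n+1)}\circ x_n,\qquad f=\omega^{(n)}\circ x_n-h,\qquad w=v-h,\qquad m_n=\min_jb_j^{(n+1)}.$$

Some coordinate of $\omega^{(n)}\circ x_n$ has modulus at most $m_n\|x_n\|+\|f\|$. By (4.2), $\|w\|\le3\sqrt d\,(m_n\|x_n\|+\|f\|)$, and hence

$$\|w\|^2\le18d\,(m_n^2\|x_n\|^2+\|f\|^2).\tag{4.5}$$

Consider $V_n=\langle b^{(n)}\circ x_n,x_n\rangle$, which satisfies $0\le V_n\le E_n$. By (4.3),

$$\begin{aligned}V_{n+1}-V_n&=\langle(b^{(n+1)}-b^{(n)})\circ x_n,x_n\rangle+2\langle h,\Delta_n\rangle+\langle b^{(n+1)}\circ\Delta_n,\Delta_n\rangle\\&\le\eta\|h\|^2-\|f\|^2+s_n\|x_n\|^2+2\langle h,\Delta_n\rangle+\|\Delta_n\|^2.\end{aligned}$$

We have $\|h\|^2\le2\|v\|^2+2\|w\|^2$, and (4.4) gives

$$2\langle h,\Delta_n\rangle\le-\kappa\theta\|v\|^2+\frac{4\kappa\theta}\sigma\|v\|\|w\|\le-\frac34\kappa\theta\|v\|^2+\frac{16\kappa}{\sigma^2}\|w\|^2.$$

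Consequently,

$$\begin{aligned}V_{n+1}-V_n+2\|\Delta_n\|^2\le{}&\Big(2\eta-\frac34\kappa\theta+\frac{12\kappa^2\theta^2}{\sigma^2}\Big)\|v\|^2\\&+\Big(2\eta+\frac{16\kappa}{\sigma^2}\Big)\|w\|^2-\|f\|^2+s_n\|x_n\|^2.\end{aligned}$$

The first bracket is nonpositive, because $2\eta\le\kappa\theta/2$ and $12\kappa/\sigma^2\le\frac14$. The second equals $\frac\kappa{12d}+\frac1{25d}\le\frac1{18d}$. By (4.5),

$$V_{n+1}-V_n+2\|\Delta_n\|^2\le(s_n+m_n^2)\|x_n\|^2\le(s_n+m_n^2)E_n.$$

Sum this over $n\ge p$, with $p$ large. By (4.4), $\sum_{n\ge p}\|\Delta_n\|^2=E_p$, so

$$2E_p\le E_p+E_p\sum_{n\ge p}(s_n+m_n^2).$$

Since $E_p>0$, this is impossible once the last sum is less than $1$. Hence $E_n\not\to0$, and Lemma 2.2 gives the conclusion. ∎

Theorem 4.1 yields the following two results.

**Theorem 4.2.** *Let $\delta$ be a floor satisfying one of the following conditions:*

*(i) $N\ge2$ and $\sum_n(\delta_i^{(n)})^2<\infty$ for some $i$;*

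*(ii) $N\ge3$ and $\sum_nL_n^{-2}<\infty$.*

*Take $d=N$, $\rho=2$ and the linear nonexpansive mappings $T_j=I-2\kappa P_j$ on $\mathbb R^N$. Then there are weights satisfying (1.4) for which the basic algorithm, started at $e$ with any $\{\alpha_n\}$, stays at a positive distance from $\Gamma=\{0\}$.*

*Proof.* In case (i), put $b_i^{(n)}=0$ and $\omega_i^{(n)}=\delta_i^{(n)}+2^{-n}$. For $j\ne i$ put $b_j^{(n)}=\omega_j^{(n)}=1$. Then (4.3) holds with $s_n=(\omega_i^{(n)})^2$.

In case (ii), if some $L_n$ is infinite, then some row of $\delta$ is eventually zero and we are in case (i). Otherwise take $b$ from Lemma 2.6 with $K=2/\eta$, and put

$$\omega_j^{(n)}=b_j^{(n+1)}+\frac{\delta_j^{(n)}}{2\sqrt K}+2^{-n}.$$

Then $(\omega_j^{(n)}-b_j^{(n+1)})^2\le(\delta_j^{(n)})^2/(2K)+2\cdot4^{-n}$. So (2.2) gives (4.3) with $s_n=2\cdot4^{-n}$.

In both cases $\omega^{(n)}\in(0,3]^N$ and $\max_j\omega_j^{(n)}\ge1$. Moreover, $\omega_j^{(n)}$ is at least a fixed positive multiple of $\delta_j^{(n)}$.

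We define the weights along the orbit. Given $x_n$, let $\tilde\omega^{(n)}$ be either $\omega^{(n)}$ or $\omega^{(n)}$ with its first coordinate doubled, chosen so that $\tilde\omega^{(n)}\circ x_n=\Phi(\omega^{(n)}\circ x_n)$. Put

$$\theta_n=\Big(\sum_j\tilde\omega_j^{(n)}\Big)^{-1}\in\Big[\frac1{6N},1\Big],\qquad\zeta^{(n)}=\theta_n\tilde\omega^{(n)}.$$

These weights are positive, sum to $1$ and satisfy (1.4). The vector in (4.1) is $g_n=\kappa\theta_n\Phi(\omega^{(n)}\circ x_n)$, so Theorem 4.1 applies. ∎

In the next theorem the weights are prescribed, and the step size $r_n$ makes the adjustment instead.

**Theorem 4.3.** *Suppose that the weights satisfy one of the following conditions:*

*(i) $\sum_n(\zeta_i^{(n)})^2<\infty$ for some $i$;*

*(ii) $\sum_n|\zeta_j^{(n+1)}-\zeta_j^{(n)}|<\infty$ for every $j$, and $\sum_n(\min_j\zeta_j^{(n)})^2<\infty$.*

*Then they are not admissible. More precisely, let $\rho\in(1,2]$. There is a linear instance of (H1)–(H4), with $r_n\in\{1,\rho\}$, for which $\inf_n\operatorname{dist}(x_n,\Gamma)>0$. It lies in $\mathbb R^2$ in case (i) and in $\mathbb R^{N+1}$ in case (ii).*

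*Proof.* Let $J=\{i\}$ in case (i) and $J=\{1,\dots,N\}$ in case (ii). Put $d=|J|+1$, and let $\pi:J\to\{2,\dots,d\}$ be a bijection. Take $C=\mathbb R^d$, $F=0$, $\varphi=0$, $A=0$, $\alpha_n=\frac12$ and

$$B=\kappa P_1,\qquad T_j=I-2\kappa P_{\pi(j)}\ \ (j\in J),\qquad T_j=I\ \ (j\notin J).$$

Then $\Gamma=\{0\}$ and $\beta=1/\kappa$. The assumptions (H1)–(H4) hold for any $r_n\in\{1,\rho\}$ and any allowed $\{\lambda_n\}$; in (H1) one takes $y=v$.

Put $g_n'=r_n\kappa P_1x_n$ and $g_n''=\kappa\sum_{j\in J}\zeta_j^{(n)}P_{\pi(j)}x_n$. These vectors are orthogonal, and

$$t_n=x_n-g_n',\qquad t_n-W_nt_n=2g_n'',\qquad z_n=x_n-g_n'-g_n''.$$

Therefore

$$C_n=\{z:\langle g_n'+g_n'',x_n-z\rangle\ge\tfrac12\|g_n'\|^2+\|g_n''\|^2\}.$$

Let $\omega_1^{(n)}=1$ and $\omega_{\pi(j)}^{(n)}=\zeta_j^{(n)}$. Starting at $e$, choose $r_n\in\{1,\rho\}$ so that $g_n'+g_n''=\kappa\Phi(\omega^{(n)}\circ x_n)$.

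In case (i) take $b^{(n)}=(1,0)$ and $s_n=(\zeta_i^{(n)})^2$. In case (ii) take $b^{(1)}=\omega^{(1)}$, $b^{(n+1)}=\omega^{(n)}$ and $s_n=\|b^{(n+1)}-b^{(n)}\|$. Theorem 4.1 now applies with $\theta_n=1$. ∎

If a square summable weight has no abrupt upward jumps, no parameter needs to be adjusted. A rotating component then keeps $g_n$ away from the direction of $x-x_n$.

**Theorem 4.4.** *Suppose that, for some $j$ and some $K\ge1$, the weights satisfy $\sum_n(\zeta_j^{(n)})^2<\infty$ and $\zeta_j^{(n+1)}\le K\zeta_j^{(n)}$ for all $n$. Then there are nonexpansive mappings $T_1,\dots,T_N$ on $\mathbb R^3$ with $\Gamma=\{0\}$, and a starting point, such that the basic algorithm satisfies $\inf_n\|x_n\|>0$ for every $\{\alpha_n\}$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. In this proof put

$$e=(1,0),\quad f=(0,1),\quad\zeta_n=\zeta_j^{(n)},\quad\tau=\zeta_1^2/8,\quad\chi=(1+\mathrm i)/4,$$

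and let $D=\{y:\langle e-y,e+\tau f\rangle\ge\tau\}$, a half-space containing $0$. Define

$$M_j(\xi,w)=(\xi,2\chi w),\qquad M_k(\xi,w)=(0,2\chi w)\ \ (k\ne j),\qquad G_k=\tfrac12(M_k+I-P_D)\ \ (1\le k\le N).$$

Since $\operatorname{Re}(2\chi)=|2\chi|^2$, all $M_k$ and $G_k$ are firmly nonexpansive. We have $G_k0=0$, and $\langle G_jy,y\rangle>0$ for $y\ne0$. So the mappings $T_k=I-2G_k$ have $\Gamma=\{0\}$.

Start at $e$ and write $x_n=(\xi_n,w_n)$. By (4.1),

$$x_2=e-g_1,\qquad g_1=\frac12\Big(\zeta_1e+\frac{\tau(e+\tau f)}{1+\tau^2}\Big).$$

Thus $w_2\ne0$ and $\|e-x_2\|^2\ge2\tau$. For $n\ge2$, Lemma 2.2 gives $\langle e-x_n,e\rangle\ge\|e-x_n\|^2\ge2\tau$ and $\|e-x_n\|\le1$. Hence $x_n\in D$, and

$$g_n=(p_n,\chi w_n),\qquad p_n=\zeta_n\xi_n/2\qquad(n\ge2).$$

Since $0\in Q_n$, we have $\|x_n\|^2\le\xi_n$. Also $E_n=2\xi_n-\|x_n\|^2$, so $\xi_n\le E_n\le2\xi_n$. It follows that

$$0\le p_n\le\zeta_nE_n,\qquad p_{n+1}\le2Kp_n.$$

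Let $a_n,\mu_n,\nu_n$ be the numbers in Lemma 2.4. In both cases of that lemma $\nu_n\ge1$, and

$$w_{n+1}=(\mu_n-\nu_n\chi)w_n.$$

Taking the imaginary part of the factor gives $|w_{n+1}|\ge\nu_n|w_n|/4$. By induction $w_n\ne0$ for $n\ge2$, and the ratios $\gamma_n=p_n/|w_n|$ satisfy

$$\gamma_{n+1}\le8K\gamma_n/\nu_n.\tag{4.6}$$

Suppose that $E_n\to0$. Then $x_n\to0$, $g_n\to0$ and $a_n\to0$. We first show that $\{\gamma_n\}$ is bounded. For large $n$,

$$\|g_n^\perp\|\le\Big\|g_n-\frac{p_n}{1-\xi_n}(e-x_n)\Big\|=\Big|\chi+\frac{p_n}{1-\xi_n}\Big||w_n|\le|w_n|.$$

So for large $n$ we have $\nu_n\ge\gamma_n^2$ in case (i) of Lemma 2.4, and $\nu_n\ge1/a_n\ge8K$ in case (ii). By (4.6), $\gamma_{n+1}\le\max\{\gamma_n,(8K)^{3/2}\}$ for large $n$, which proves boundedness.

The second component of $g_n^\perp$ is $(\chi+a_n)w_n$. Therefore

$$\|g_n^\perp\|^2\ge\big(\tfrac18-o(1)\big)|w_n|^2,\qquad\|g_n\|^2=\big(\tfrac18+\gamma_n^2\big)|w_n|^2.$$

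Consequently case (i) holds for all large $n$, with $1\le\nu_n\le1+8\gamma_n^2+o(1)$ and $\mu_n\to1$. Since $|1-\chi|^2=\frac58$, there is a constant $M$ such that

$$|w_{n+1}|^2\le\big(\tfrac58+o(1)\big)|w_n|^2+Mp_n^2,\qquad\|\Delta_n\|^2=\nu_n\|g_n\|^2\le\big(\tfrac18+o(1)\big)|w_n|^2+Mp_n^2.$$

Hence, for large $n$,

$$2(E_n-E_{n+1})+|w_{n+1}|^2\le|w_n|^2+3M\zeta_n^2E_n^2.$$

Sum over $n\ge m$ and use $0<|w_m|^2\le E_m$. This gives $1\le3ME_m\sum_n\zeta_n^2$ for all large $m$, which contradicts $E_m\to0$. Lemma 2.2 gives the conclusion. ∎

Sections 3 and 4 together give the criteria announced in the introduction.

**Corollary 4.1.** *Let $\delta$ be any floor.*

*(i) If $N=2$, then $\delta$ is sufficient if and only if $\sum_n(\delta_j^{(n)})^2=\infty$ for $j=1,2$.*

*(ii) If $N\ge3$, then $\delta$ is sufficient if and only if $\sum_nL_n^{-2}=\infty$.*

*(iii) If $N\ge2$ and $\delta_j^{(n)}=\delta_n$ for all $j$, then $\delta$ is sufficient if and only if $\sum_n\delta_n^2=\infty$.*

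*The same criteria hold if convergence is required only of the basic algorithm for linear nonexpansive mappings on $\mathbb R^N$.*

*Proof.* Combine Theorems 3.1, 3.2 and 4.2. ∎

**Corollary 4.2.** *(i) For $N=2$, weights are admissible if and only if $\sum_n(\zeta_j^{(n)})^2=\infty$ for $j=1,2$.*

*(ii) For $N\ge2$, weights of bounded variation are admissible if and only if $\sum_n(\min_j\zeta_j^{(n)})^2=\infty$.*

*Proof.* Combine Theorems 3.2 and 4.3. ∎

**Corollary 4.3.** *Let $N=2$ and $\zeta_2^{(n)}=(n+1)^{-s}$ with $s>0$. The basic algorithm converges to $P_\Gamma x$ for all data satisfying (H3) and (H4) if and only if $s\le\frac12$.*

*Proof.* Combine Theorems 3.2 and 4.4. ∎

**Remark 4.1.**

(i) The floor $\delta\equiv1$ has $L_n=1$. So Theorem 3.1 contains the convergence of $\{x_n\}$ in [1, Theorem 3.1] and in the parallel hybrid theorem of [6].

(ii) The criterion measures both the size and the timing of the weights. Let $p\ge1$ and $s\ge0$. Put $\delta_j^{(n)}=k^{-s}$ if $n=\lfloor k^p\rfloor$ with $k\equiv j\pmod N$, and $\delta_j^{(n)}=0$ otherwise. The rows are square summable exactly when $s>\frac12$. For $p>2$, $L_n$ is at least a constant multiple of $n^{1-1/p}$. For $s\le\frac12$ and $p\le2$, $L_n=O(\sqrt n)$. Thus for $N\ge3$ this floor is sufficient exactly when $s\le\frac12$ and $p\le2$. For $N=2$ the restriction on $p$ disappears.

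(iii) Consider the parallel Mann iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)W_nx_n$ in finite dimensions, under (H3) and (H4). By (3.1) with $t_n=x_n$, it is Fejér monotone and $\sum_nD_n<\infty$. If $\sum_n\min_j\zeta_j^{(n)}=\infty$, it therefore has a cluster point that is a common fixed point, and it converges to that point. So for $\frac12<s\le1$ in Corollary 4.3, the Mann iteration solves the example of Theorem 4.4 and its hybrid modification does not.

**Remark 4.2.** Corollary 4.1 covers every floor, but two questions about a single prescribed weight sequence are not settled here. For $N\ge3$ and weights of unbounded variation, Theorems 3.1 and 4.3(i) give a sufficient condition and a necessary condition, but no exact criterion. Also, for $N=2$, we do not know whether Corollary 4.2(i) holds for the basic algorithm alone without the ratio bound of Theorem 4.4.
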